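\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\SO{\mathsf{SO}}
\def\SU{\mathsf{SU}}
\def\bi{\mathbf{i}}
\def\bj{\mathbf{j}}
\def\bk{\mathbf{k}}
\def\bp{\mathbf{p}}
\def\tM{t_{\mathrm{M}}}
\def\eps{\varepsilon}
\def\ip#1#2{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Shortest Gaits of a Spherical Rolling Robot]{Shortest Gaits and Globally Optimal Control of a Spherical Rolling Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the shortest gaits---closed paths of the two wheel angles, with full turns counted---of a spherical robot driven by two internal wheels.
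We prove a sharp isoperimetric inequality for the translational holonomy.
When half the track width differs from the depth of the wheel contacts below the center, we also prove one for the non-abelian rotational holonomy.
In both cases the extremal gaits are Angenent ovals.
Under the same assumption, every holonomy in $\SU(2)$ outside two great spheres has a unique shortest gait, which we characterize by a scalar linear differential equation.
We also find the exact cut time of every extremal of the problem of steering the center and the wheels.
The proofs represent configurations by light rays in Minkowski space, where global optimality becomes the positivity of a quadratic form.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimal Control of a Spherical Rolling Robot}
The \textit{Sphericle}~\cite{Bi} and the toy \textit{Sphero} are spherical shells driven from inside by a two-wheeled unit.
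Ohsawa~\cite{Oh} described their kinematics by a principal connection over the space of wheel angles.
A closed path in this space, or a \textit{gait}, translates and rotates the shell.
The translation obeys an area rule, but the rotation does not.
Ohsawa also integrated the extremal equations for steering the center and the wheels with least energy.

Two questions remain.
Which of those extremals are actually optimal?
And which gait produces a given rotation with the least motion of the wheels?
The second is Montgomery's isoholonomic problem~\cite{Mo}, a non-abelian version of Dido's problem.

Such global questions are usually treated by bounding the cut time from above by symmetry, estimating conjugate times through elliptic functions, and showing that the exponential map is a diffeomorphism on suitable domains.
This has been done for $\mathsf{SE}(2)$~\cite{Sa1}, the Engel group~\cite{AS} and the Cartan group~\cite{AH}; see the survey~\cite{Sa3}.
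For the plate-ball problem~\cite{Ju}, Sachkov~\cite{Sa2} obtained upper bounds on the cut time.
The position problem of the robot is that of a vertical rolling disc, whose extremals are also studied in~\cite{BM,HNZ}.
Its orientation problem turns out to be a plate-ball problem with an \textit{anisotropic} cost, which has no rotational symmetry.
Extremals for rolling with general costs are found in~\cite{ALS}, but we know of no solution of either question above.

\subsection{Main Results and Outline}
Throughout, the wheel angles are real numbers, so that full turns are counted.
The results on rotations assume $h\ne w$, where $2w$ is the track width and $h$ is the depth of the wheel contacts below the center.
They apply equally to any constant $\mathfrak{su}(2)$-valued connection form on the Euclidean plane with two distinct nonzero singular values.

In Section~\ref{sec:kin} we put the position and orientation problems into one normal form.
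In Section~\ref{sec:rays} we attach a moving light ray to each trajectory, and show that along an extremal one point of the ray obeys a linear differential equation.
This gives, in Section~\ref{sec:opt}, a length up to which an extremal is globally optimal (Theorem~\ref{thm:opt}).
No estimate of conjugate times is needed.

In Section~\ref{sec:pos} we deduce the exact cut time of every extremal of the position problem (Theorem~\ref{thm:pos}).

Finally, Section~\ref{sec:gaits} treats gaits.
Every nontrivial holonomy in the double cover $\SU(2)$ has a shortest gait certified by Theorem~\ref{thm:opt}, and outside two great spheres the shortest gait is unique (Theorem~\ref{thm:hol}).
For a rotation in $\SO(3)$ one compares its two lifts.
We then prove sharp isoperimetric inequalities for the distance traveled and for the angle of rotation (Theorem~\ref{thm:iso}).
In suitably scaled coordinates, the extremal curves of both are
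\[
  \cos 2y_2=\sqrt{1-k^2}\,\cosh 2y_1,\qquad |y_2|<\pi/4,\quad 0<k<1.
\]
These are the ovals known from Angenent's solution of the curve shortening flow~\cite{An}.

\section{Robot Kinematics}\label{sec:kin}
\subsection{Kinematic Model}
We recall the model of~\cite{Oh}.
Let $r$ and $\rho$ be the radii of the shell and the wheels, and $I_{\rm s}$ and $J$ the moments of inertia of the shell and the unit.
Let $\varphi_1,\varphi_2\in\R$ be the wheel angles, and set
\[
  \phi_1=\varphi_1+\varphi_2,\qquad \phi_2=\varphi_1-\varphi_2,\qquad
  c=\frac{\rho I_{\rm s}}{2w(I_{\rm s}+J)}.
\]
The heading of the unit is $\psi=c\phi_2$.
The center $\mathbf{x}\in\C$ and the orientation $R\in\SO(3)$ satisfy
\[
  \dot{\mathbf{x}}=\frac{r\rho}{2h}\dot\phi_1\,ie^{i\psi},\qquad
  \dot R=\hat\omega R,\qquad
  \omega=-\frac{\rho}{2h}\dot\phi_1(\cos\psi,\sin\psi,0)-\frac{cJ}{I_{\rm s}}\dot\phi_2\,\mathbf{e}_3,
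\]
where $\hat\omega$ is the matrix of the cross product with $\omega$.
We start at $\varphi=0$, $\mathbf{x}=0$, $R=I$ and minimize the length $\int|\dot\varphi|\,dt$.
This is equivalent to minimizing the energy in a fixed time.
The \textit{position problem} prescribes the final $(\varphi,\mathbf{x})$, and the \textit{orientation problem} the final $(\varphi,R)$.

\subsection{Common Normal Form}
Let $a\ge0$ and $b=a+1$.
Consider the algebra with $\bi^2=-a$, $\bj^2=-b$, $\bi\bj=-\bj\bi=\bk$, and write $q=q_0+q_1\bi+q_2\bj+q_3\bk$.
For $y=y_1+iy_2$ and $u=u_1+iu_2$ in $\C$, our normal form is $\dot y=u$, $\dot q=q(u_1\bi+u_2\bj)$ with $(y,q)(0)=(0,1)$ and cost $\int|u|\,dt$.
Explicitly,
\begin{equation}\label{eq:sys}
\begin{aligned}
  \dot q_0&=-aq_1u_1-bq_2u_2, &\qquad \dot q_1&=q_0u_1-bq_3u_2,\\
  \dot q_2&=q_0u_2+aq_3u_1, & \dot q_3&=q_1u_2-q_2u_1,
\end{aligned}
\end{equation}
and $q_0^2+aq_1^2+bq_2^2+abq_3^2=1$.

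For the position problem, take $a=0$ and $y=\mu(\phi_1+i\phi_2)$ with $\mu=c/2$.
Then
\begin{equation}\label{eq:z}
  q_0+iq_2=e^{iy_2},\qquad q_1-iq_3=e^{-iy_2}z,\qquad
  z:=\int_0^t u_1e^{2iy_2}\,dt=\frac{ch}{ir\rho}\,\mathbf{x}.
\end{equation}
So $(y,q)$ is equivalent to $(\varphi,\mathbf{x})$ and ranges over a four-dimensional Lie group.

For the orientation problem, the matrix $Q=R^Te^{\psi\hat{\mathbf{e}}_3}$ satisfies
\[
  Q^{-1}\dot Q=\frac{\rho}{2h}\dot\phi_1\hat{\mathbf{e}}_1+\frac{\rho}{2w}\dot\phi_2\hat{\mathbf{e}}_3 .
\]
If $h=w$, this is the plate-ball system.
We assume $h\ne w$ and set
\[
  a=\frac{\min(h,w)^2}{|h^2-w^2|},\qquad \mu=\frac{\rho\sqrt{|h^2-w^2|}}{4hw},\qquad
  y=\begin{cases}\mu(\phi_1+i\phi_2)&h>w,\\ \mu(\phi_2+i\phi_1)&h<w.\end{cases}
\]
In a suitable orthonormal frame, the body angular velocity of $Q$ is then $2(\sqrt a\,u_1,\sqrt b\,u_2,0)$.
Hence the unit quaternion $(q_0,\sqrt a\,q_1,\sqrt b\,q_2,\sqrt{ab}\,q_3)$ is the lift of $Q$, and $(y,q)$ ranges over $\C\times\SU(2)$.
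In both problems $|u|=\sqrt2\,\mu|\dot\varphi|$.
From now on, lengths are measured in the $y$-plane, and a \textit{minimizer} is a shortest trajectory with prescribed final $(y,q)$.

We note two symmetries.
Reversing the order of a control, $u(t)\mapsto u(T-t)$, changes only the sign of $q_3$ at the end point.
Replacing $u$ by $\bar u$ changes the signs of $y_2,q_2,q_3$.

\subsection{Pontryagin Maximum Principle}
Let $X_1,X_2$ be the left-invariant vector fields multiplying $u_1,u_2$, and let $X_3=[X_1,X_2]$.
Then
\[
  [X_1,X_3]=-4a(X_2-\partial_{y_2}),\qquad [X_2,X_3]=4b(X_1-\partial_{y_1}),
\]
and these five fields span the tangent space.
Let $C_1,C_2$ be the conserved momenta of $b\,\partial_{y_1}$ and $a\,\partial_{y_2}$; thus $C_2=0$ if $a=0$.
A normal extremal of unit speed satisfies
\begin{equation}\label{eq:ext}
  u=e^{i\theta},\qquad \dot\theta=\kappa,\qquad \dot\kappa=4(u_1u_2-C_1u_2+C_2u_1).
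\end{equation}
An abnormal extremal satisfies $C_1u_2=C_2u_1$ with $(C_1,C_2)\ne0$, so an abnormal minimizer has constant control.
Constant controls are optimal for all time, since they give straight lines in the $y$-plane.
We call a normal extremal \textit{curved} if $u$ is not constant.
Extremals are defined on all of $\R$, and their arcs are always translated to start at $(0,1)$.

We use the following standard facts; see~\cite[Chapter~8]{ABB}.
\begin{itemize}
\item[(S1)] Minimizers exist, and by the above they are real analytic when parametrized with constant speed.
Hence a proper subarc of a minimizer is the only minimizer between its ends.
\item[(S2)] If an arc of a curved extremal can be prolonged to a longer minimizer, then its end is not conjugate, so the exponential map is a local diffeomorphism there.
\item[(S3)] If $g_n\to g$ and no minimizer to $g$ is abnormal, then the initial covectors of minimizers to $g_n$ subconverge to that of a minimizer to $g$.
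\end{itemize}

By \eqref{eq:ext}, $M=(bu_1-C_1)\bi+(au_2-C_2)\bj+\frac12\kappa\bk$ satisfies $\dot M=[M,u_1\bi+u_2\bj]$.
Therefore $qM=M^0q$, where the superscript $0$ marks initial values.
Three components of this identity, divided by $ab$, $b$ and $a$, are
\begin{equation}\label{eq:mom}
\begin{aligned}
  q_1(u_1-u_1^0)+q_2(u_2-u_2^0)+\tfrac12q_3(\kappa-\kappa^0)&=0,\\
  q_0(u_1-u_1^0)+\tfrac12q_2(\kappa+\kappa^0)-q_3\bigl(a(u_2+u_2^0)-2C_2\bigr)&=0,\\
  q_0(u_2-u_2^0)-\tfrac12q_1(\kappa+\kappa^0)+q_3\bigl(b(u_1+u_1^0)-2C_1\bigr)&=0.
\end{aligned}
\end{equation}
They also hold for $a=0$, by continuity in $a$.

\section{Geometry of Light Rays}\label{sec:rays}
\subsection{Light Ray of a Trajectory}
Equip $\R\times\R\times\C=\{m=(m_+,m_-,m_0)\}$ with the Lorentz form and the quadratic potential
\[
  \ip mm=|m_0|^2-m_+m_-,\qquad V(m)=b\,m_+m_--a|m_0|^2+2\Re m_0-1/b.
\]
Given any trajectory and any real function $s(t)$, set
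\begin{gather*}
  Y_\pm=(bs-q_0\pm q_1)e^{\pm y_1},\qquad Z=(as-q_0+iq_2)e^{iy_2},\\
  m_\pm=Y_\pm/b,\qquad m_0=se^{iy_2}+\int_0^t(q_1u_1+q_2u_2+iq_3u_1)e^{iy_2}\,dt.
\end{gather*}
As $s$ varies at a fixed time, $m$ runs along a line with the null direction $(e^{y_1},e^{-y_1},e^{iy_2})$.
(The use of light rays as points of a five-dimensional space goes back to Penrose~\cite{Pe}.)
Let us write
\[
  \sigma=s+iq_3,\qquad v=v_1+iv_2=\sigma u,\qquad D=\dot s+q_1u_1+q_2u_2 .
\]
Differentiating with the help of \eqref{eq:sys} and $b-a=1$, we find $Z=am_0-1$ and
\begin{equation}\label{eq:dm}
  \dot m_\pm=(D\pm v_1)e^{\pm y_1},\qquad \dot m_0=(D+iv_2)e^{iy_2}.
\end{equation}
For $a>0$ we also have
\[
  V(m)=\frac{Y_+Y_--1}{b}+\frac{1-|Z|^2}{a}=s^2+\frac{1-q_0^2-aq_1^2-bq_2^2}{ab}=s^2+q_3^2,
\]
and the result extends to $a=0$ by continuity.
To summarize, every choice of $s$ gives
\begin{equation}\label{eq:speed}
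  V(m)=|\sigma|^2\ge0,\qquad \ip{\dot m}{\dot m}=V(m)\,|u|^2 .
\end{equation}
If $a>0$, then $m$ is determined by $(y,q,s)$.
If $a=0$, the same is true of $m_\pm$ and, by the first equality in \eqref{eq:speed}, of $\Re m_0$.

\subsection{Distinguished Point along an Extremal}
Fix a curved extremal, and put $\alpha=(\theta-\theta^0)/2$.
Where $q_3\sin\alpha\ne0$, we choose
\begin{equation}\label{eq:choice}
  \nu=\frac{\sin\alpha}{q_3},\qquad s=-\frac{\cos\alpha}{\nu},\qquad
  \xi=\xi_1+i\xi_2=\nu^2v,\qquad \delta=\nu^2D .
\end{equation}
Then $\sigma=-e^{-i\alpha}/\nu$, so that $u=\bar\sigma\xi$ and $u^0=\sigma\xi$.
These relations and the first line of \eqref{eq:mom} give
\begin{equation}\label{eq:uu}
  u+u^0=2s\xi,\qquad u-u^0=-2iq_3\xi,\qquad \kappa-\kappa^0=4(q_2\xi_1-q_1\xi_2).
\end{equation}

Write $q(t;\tau)$ for the end value of $q$ on the arc $[\tau,\tau+t]$.
Let $P\in(0,\infty]$ be the least period of $u$, and define the \textit{Maxwell time}
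\[
  \tM=\inf\{t>0\mid q_3(t;\tau)=0\text{ for all }\tau\}\in(0,\infty].
\]
It is positive because $q_3(t;\tau)=\kappa(\tau)t^3/6+O(t^4)$.

\begin{lemma}\label{lem:nu}
The function $\nu$ depends only on the length $t$ of the arc, and not on $\tau$.
It is analytic on $(0,\tM)$, where it vanishes exactly at the multiples of $P$.
Moreover $t^2\nu$ is analytic at $0$, with value $3$.
\end{lemma}

\begin{proof}
We have $\partial_\tau q=q(u_1\bi+u_2\bj)-(u_1^0\bi+u_2^0\bj)q$ and $\partial_\tau\alpha=(\kappa-\kappa^0)/2$.
By \eqref{eq:uu},
\[
  \partial_\tau q_3=q_1(u_2+u_2^0)-q_2(u_1+u_1^0)=-s\,\partial_\tau\alpha=q_3\cot\alpha\;\partial_\tau\alpha .
\]
Thus $\partial_\tau\nu=0$ wherever $q_3\sin\alpha\ne0$.
By analyticity, $\sin\alpha(t;\tau)\,q_3(t;\tau')$ is symmetric in $\tau,\tau'$ everywhere.
Near any $t\in(0,\tM)$ we may therefore compute $\nu$ from a $\tau$ with $q_3(t;\tau)\ne0$, and near $0$ from a $\tau$ with $\kappa(\tau)\ne0$.
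Finally, $\nu(t)=0$ means $\sin\alpha(t;\tau)=0$, that is, $u(\tau+t)=u(\tau)$, for all $\tau$.
\end{proof}

In particular, all the quantities in \eqref{eq:choice} are meromorphic on $[0,\tM)$ for every starting point, and $q_3\not\equiv0$.

\begin{lemma}\label{lem:lin}
With the choice \eqref{eq:choice}, the vector $\bp=\nu^2\dot m$ satisfies
\begin{equation}\label{eq:lin}
  \dot\bp=\nu^2\,(Y_+,Y_-,Z).
\end{equation}
Furthermore,
\begin{equation}\label{eq:wr}
  \nu^2(Y_-\dot Y_+-Y_+\dot Y_-)=2bC_1,\qquad \nu^2\Im(\bar Z\dot Z)=aC_2,
\end{equation}
and if $a=0$ then the complex component of $\bp$ is real.
\end{lemma}

\begin{proof}
By \eqref{eq:dm}, equation \eqref{eq:lin} is equivalent to
\begin{equation}\label{eq:frame}
  \dot\xi+\delta u=\nu^2(q_1+iq_2),\qquad
  \dot\delta+u_1\xi_1=\nu^2(bs-q_0),\qquad
  \dot\delta-u_2\xi_2=\nu^2(as-q_0).
\end{equation}
From \eqref{eq:sys} we get $\dot\sigma=D-(q_1+iq_2)\bar u$.
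Since $\xi=u^0/\sigma$, we have $\dot\xi=-\nu^2u\dot\sigma$, which is the first equation.
The other two are equivalent to each other, because $\Re(\bar u\xi)=\nu^2s$.

The relation $\Im(\dot\sigma/\sigma)=-\kappa/2$ reads $\kappa/2=q_3\delta+q_2\xi_1-q_1\xi_2$.
Together with \eqref{eq:uu} it gives $\kappa+\kappa^0=4q_3\delta$.
The last two lines of \eqref{eq:mom}, divided by $2q_3$, now become
\begin{equation}\label{eq:C}
  C_1=(bs-q_0)\xi_1-q_1\delta,\qquad C_2=(as-q_0)\xi_2-q_2\delta .
\end{equation}
Differentiate the first of these, using $b\dot s-\dot q_0=bD-q_1u_1$, the equation for $\dot\xi$, and $D\xi_1=\delta v_1$.
The result is
\[
  q_1\bigl(\dot\delta+u_1\xi_1-\nu^2(bs-q_0)\bigr)=0 .
\]
If $q_1\equiv0$, then \eqref{eq:sys} would give $q_0\dot q_3=-bq_2u_2q_3$, and so $q_3\equiv0$.
Hence \eqref{eq:frame} holds.
By \eqref{eq:dm}, the identities \eqref{eq:wr} restate \eqref{eq:C}.
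If $a=0$, the imaginary part of $\nu^2\dot m_0$ is $q_2\delta+q_0\xi_2=-C_2=0$.
\end{proof}

\subsection{Scalar Equation and Critical Length}
Put $U=\ddot\nu/\nu$, and consider
\begin{equation}\label{eq:sch}
  \ddot g=(\eps+U)g .
\end{equation}
By \eqref{eq:lin}, $\nu Y_\pm$ solve it with $\eps=b$, and $\nu Z$ solves it with $\eps=a$.
These functions are analytic on $(0,\tM)$ because $\nu s=-\cos\alpha$.
At a zero of $\nu$ we have $\cos\alpha=\pm1$ and
\begin{equation}\label{eq:atP}
  \nu Y_\pm=-b\,e^{\pm y_1}\cos\alpha,\qquad \nu Z=-a\,e^{iy_2}\cos\alpha .
\end{equation}
In particular $\nu Y_+\ne0$ there, so $U$ is analytic on all of $(0,\tM)$.
The point $t=0$ is a regular singular point of \eqref{eq:sch}, with exponents $3$ and $-2$.
Let $f$ be the solution with $\eps=a$ and $f\sim t^3$.
We define the \textit{critical length} of the extremal by
\[
  t_*=\begin{cases}
    \min(\tM,P) & a=0,\\
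    \text{the first zero of $f$ in $(0,\tM)$, or $\tM$ if there is none} & a>0 .
  \end{cases}
\]
It does not depend on the starting point.
Since $\Im Z(0)=0$, the function
\begin{equation}\label{eq:ImZ}
  \nu\Im Z=\nu q_2\cos y_2-(a\cos\alpha+\nu q_0)\sin y_2
\end{equation}
is a constant multiple of $f$.
By \eqref{eq:wr}, the multiple is nonzero if $C_2\ne0$.

\begin{lemma}\label{lem:sturm}
\textup{(i)} Let $\eps\ge0$, and let $g\not\equiv0$ be a real solution of \eqref{eq:sch} with $g=o(t^{-2})$ at $0$.
Then $g$ has no zero in $(0,P]\cap(0,\tM)$.
In particular, if $a>0$ and $P<\tM$, then $P<t_*$.

\textup{(ii)} If $T<\tM$, then the same holds for all nearby extremals, and $f/t^3$ depends continuously on the extremal, uniformly on $[0,T]$.
\end{lemma}

\begin{proof}
(i) Normalize $g\sim t^3$.
The Wronskian $\nu\dot g-\dot\nu g$ tends to $15$ at $0$ and has derivative $\eps\nu g$.
At a first zero $t_0\le P$ of $g$ it would therefore be positive.
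But there it equals $\nu\dot g\le0$.

(ii) Use the starting points chosen in the proof of Lemma~\ref{lem:nu}.
Near $0$ the function $q_3/t^3$, and near any other point of $[0,T]$ the function $q_3$, is nonzero and jointly analytic in $t$ and the initial covector.
So the inequality $T<\tM$ persists, and $t^2\nu$ is jointly analytic.
So is $t^2U$, as we see by computing $U$ from the solution $\nu Y_+$ near the zeros of $\nu$.
The claim follows because $f$ is the Frobenius solution with the larger exponent.
\end{proof}

\section{Global Optimality}\label{sec:opt}
We can now compare an extremal with an arbitrary competitor, however far apart they are.

\begin{theorem}\label{thm:opt}
Consider a curved extremal of \eqref{eq:sys} with $a\ge0$.
Every arc of length at most $t_*$ is a minimizer, and no arc longer than $\tM$ is a minimizer.
In particular, the cut time is $\tM$ whenever $\tM\le P$.
\end{theorem}

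\begin{proof}
An arc longer than $\tM$ contains a proper subarc of length $\tM$ with $\kappa\ne0$ at its midpoint.
Reversing the control on this subarc gives a different trajectory with the same end point, because $q_3=0$ there.
By (S1), the arc is not a minimizer.

For the first assertion it suffices to treat an arc $[0,T]$ with $T<t_*$ and $\nu(T)\ne0$, since subarcs and limits of minimizers are minimizers.
Take a minimizer to its end point, parametrized on $[0,T]$ with constant speed $|\tilde u|\le1$, and mark its quantities with a tilde.
It is analytic by (S1).
We must show that $|\tilde u|=1$.

\textit{Step 1: An exact identity.}
Define $s$ by \eqref{eq:choice}, and define $\tilde s$ by the condition $\tilde Y_+=Y_+$.
Then $\Delta=\tilde m-m$ has $\Delta_+=0$, so the indefinite part of the Lorentz form drops out:
\begin{align*}
  \ip{\dot{\tilde m}}{\dot{\tilde m}}&=\ip{\dot m}{\dot m}+2\ip{\dot m}{\dot\Delta}+|\dot\Delta_0|^2,\\
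  V(\tilde m)&=V(m)-2\ip{(Y_+,Y_-,Z)}{\Delta}-a|\Delta_0|^2 .
\end{align*}
Subtracting, and using \eqref{eq:speed} and \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:id}
  2\frac{d}{dt}\ip{\bp}{\Delta}=-|\nu\tilde\sigma|^2\bigl(1-|\tilde u|^2\bigr)-\nu^2\bigl(|\dot\Delta_0|^2+a|\Delta_0|^2\bigr).
\end{equation}

\textit{Step 2: A monotone function.}
If $a=0$, put $F=2\ip\bp\Delta$.
It is analytic on $(0,T]$ because $T<P$, and nonincreasing by \eqref{eq:id}.

If $a>0$, the point $m$ passes through infinity at the zeros of $\nu$, and we correct for this.
Put
\[
  \Xi=\frac{\nu(\nu\dot f-\dot\nu f)}{f},\qquad F=2\ip\bp\Delta+\Xi\,|\Delta_0|^2 .
\]
Equation \eqref{eq:sch} gives $\dot\Xi=a\nu^2-\Xi^2/\nu^2$.
Completing the square in \eqref{eq:id} then yields
\begin{equation}\label{eq:dF}
  \dot F=-|\nu\tilde\sigma|^2\bigl(1-|\tilde u|^2\bigr)-f^2\left|\frac{d}{dt}\frac{\nu\Delta_0}{f}\right|^2 .
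\end{equation}
The functions $\nu s$, $\nu\tilde s$ and $\nu\Delta_0$ are analytic on $(0,T]$, and $f\ne0$ there.
So the derivative of the meromorphic function $F$ has no pole on $(0,T]$.
Hence $F$ is again analytic and nonincreasing on $(0,T]$.

\textit{Step 3: The initial value.}
As $t\to0$, Lemma~\ref{lem:nu} gives $s=O(t^2)$, and hence $D=O(t)$ and $v=O(t^2)$.
By \eqref{eq:dm}, both $Y_+$ and $(\tilde q_1-\tilde q_0)e^{\tilde y_1}$ equal $-1+O(t^2)$.
Thus $\tilde s$ is analytic at $0$ and is $O(t^2)$.
It follows that $\tilde D=O(t)$, $\tilde v=O(t^2)$ and $\Delta(0)=0$.

For $0\le t'\le t$, let $\eta=\tilde y(t')-y(t)=O(t)$.
By \eqref{eq:dm},
\[
  \ip{\dot m(t)}{\dot{\tilde m}(t')}
  =D\tilde D(\cos\eta_2-\cosh\eta_1)+O\bigl(|\eta|\,|D\tilde v|+|\eta|\,|\tilde Dv|+|v\tilde v|\bigr)=O(t^4).
\]
The same estimate holds with $m$ in place of $\tilde m$.
Integrating in $t'$ and multiplying by $\nu^2$, we get $\ip\bp\Delta=O(t)$.
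Also $\dot m_0-\dot m_+=O(t^2)$ for both trajectories, so that $\Delta_0=O(t^3)$, while $\Xi=O(t^{-5})$.
Therefore $F(t)\to0$.

\textit{Step 4: The final value.}
The trajectories meet at time $T$, so $\tilde s(T)=s(T)$.
If $a>0$, this gives $\Delta(T)=0$.
If $a=0$, only $\Im\Delta_0(T)$ can be nonzero, and it does not contribute to $\ip\bp\Delta$, by Lemma~\ref{lem:lin}.
In both cases $F(T)=0$, and so $\dot F\equiv0$.
Since $|\nu\tilde\sigma|=|\nu\sigma|=1$ at $T$, equation \eqref{eq:id} or \eqref{eq:dF} forces $|\tilde u|=1$.

Finally, if $\tM\le P$ then $t_*=\tM$, by Lemma~\ref{lem:sturm}(i).
\end{proof}

\begin{remark}
The upper bound is the Maxwell argument of Sachkov~\cite{Sa2}.
The function $F$ is a verification function in the sense of Krotov~\cite{Kr}, and the completion of the square is the classical one of Legendre and Jacobi.
The latter is normally applied to a second variation and gives local optimality.
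Here \eqref{eq:speed} is quadratic in $m$, so the expansion \eqref{eq:id} has no remainder.
\end{remark}

\section{Cut Time of the Position Problem}\label{sec:pos}
Let $a=0$; this is the problem integrated in~\cite{Oh}.
In the coordinates $(y,z)$, the maximum principle gives constants $\gamma\in\R$ and $\lambda\in\C$ such that
\begin{equation}\label{eq:A}
  u_1=A(y_2):=\gamma+\Re(\bar\lambda e^{2iy_2}),\qquad \ddot y_2=-A(y_2)A'(y_2).
\end{equation}
Recall that $2y_2$ is the heading.
We call a zero of $u_2$ a \textit{turning point}.

\begin{theorem}\label{thm:pos}
Consider a unit-speed extremal of the position problem satisfying \eqref{eq:A}.
\begin{itemize}
\item[(i)] If its control is constant, or if it has no turning point, then all its arcs are minimizers.
\item[(ii)] Otherwise, put a turning point at $t=0$ and let
\[
  N(t)=\int_0^t u_1(t')\sin\bigl(2y_2(t)-2y_2(t')\bigr)\,dt' .
\]
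An arc, wherever it starts, is a minimizer if and only if its length is at most
\[
  t_*=2\inf\{t>0\mid u_2(t)N(t)=0\}.
\]
\end{itemize}
The minimizer to a target with $q_2q_3\ne0$ is unique.
\end{theorem}

\begin{proof}
(i) Suppose that $u_2$ never vanishes.
Then $|A|<1$ on the range of $y_2$.
We claim that $|A|\le1$ everywhere.
This is clear if $A$ is constant or if the range has length at least $\pi$, the period of $A$.
Otherwise both ends of the range are equilibria of \eqref{eq:A} with $|A|=1$.
They are then critical points of $A$ less than a period apart, hence a maximum and a minimum, and the claim follows.
The exact one-form
\[
  \gamma\,dy_1+\Re(\bar\lambda\,dz)+\operatorname{sign}(u_2)\sqrt{1-A(y_2)^2}\,dy_2
\]
is therefore at most the speed on every trajectory, and equals $1$ on the extremal.
(A calibration of this kind is used for jet spaces in~\cite{BrM}.)

(ii) By Theorem~\ref{thm:opt}, to see that the cut time is $t_*=\min(\tM,P)$ we need only exclude arcs longer than $P$.
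By \eqref{eq:A}, $y_2$ is even, so $u_2$ is odd.
Every arc of length $P$ thus ends with $y_2=q_2=0$, and the control $\bar u(P-t)$ reaches the same point.
It is a different control unless the midpoint of the arc is a turning point.
Now (S1) excludes every longer arc.

It remains to verify the formula for $t_*$.
Since $y_2$ is even about each turning point, the first positive zero of $u_2$ is $P/2$.
By \eqref{eq:z}, the arc $[-t,t]$ ends with $q_3=2N(t)$.
Hence $N(\tM/2)=0$ if $\tM<\infty$.
Conversely, if $N(t)=0$, then reversing the control on $[-t,t]$ gives the same end point and changes the sign of $u_2\not\equiv0$.
So $2t\ge t_*$ by (S1).

An arc of length $\tM$ or $P$ in case (ii) ends with $q_2q_3=0$.
A minimizer to any other target can therefore be prolonged, and is unique by (S1).
\end{proof}

\begin{remark}
The condition $N(t)=0$ says that the line of travel of the robot passes through the position that its center had at the turning point.
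Since turning points are $P/2$ apart, an optimal maneuver switches between turning left and turning right at most twice.
\end{remark}

\section{Shortest Gaits}\label{sec:gaits}
A gait is a trajectory with $y(T)=0$, and its \textit{holonomy} is $q(T)$.
A shortest gait with holonomy $q\ne1$ cannot have constant control, so it is an arc of a curved extremal.

\subsection{Angenent Ovals}
If $C_1=C_2=0$, then $\kappa^2-4\sin^2\theta$ is constant by \eqref{eq:ext}.
When this constant is not positive, $\sin\theta$ never vanishes on a curved extremal, so $y$ does not close up.
When it is positive, there is $k\in(0,1)$ such that
\[
  \kappa=\pm\frac2k\sqrt{1-k^2\cos^2\theta}.
\]
Let $k'=\sqrt{1-k^2}$.
After a translation, integration of $\dot y=e^{i\theta}$ gives $\sinh2y_1=\pm(k/k')\sin\theta$ and $\sin2y_2=\mp k\cos\theta$.
So $y$ traces the oval
\[
  O_k=\{\cos2y_2=k'\cosh2y_1,\ |y_2|<\pi/4\},\qquad\text{of length}\quad P=2kK(k).
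\]
Here $K$, and $E$ below, are the complete elliptic integrals of modulus $k$.

Let us compute the holonomy of one circuit.
For $a=0$, formula \eqref{eq:z} gives
\begin{equation}\label{eq:zk}
  |z|=k\int_0^P\cos^2\theta\,dt=2\bigl(K(k)-E(k)\bigr).
\end{equation}
For $a>0$, we proceed as for the free rigid body~\cite[\S37]{LL}.
In the orthonormal frame of Section~\ref{sec:kin}, $M$ is proportional to $L=(\sqrt b\,u_1,\sqrt a\,u_2,\kappa/2)$, and $|L|^2=a+k^{-2}$.
The angular velocity is $\Omega=2(\sqrt a\,u_1,\sqrt b\,u_2,0)$.
Take Euler angles relative to the fixed spatial direction of $L$ and the third body axis.
The precession angle $\Psi$ satisfies
\[
  \dot\Psi=|L|\,\frac{L_1\Omega_1+L_2\Omega_2}{L_1^2+L_2^2}=\frac{2\sqrt{ab}\,|L|}{a+\cos^2\theta}.
\]
After one period the nutation angle returns and the spin angle changes by $\pm2\pi$.
Hence $q_0=-\cos\frac12(\Psi(P)-\Psi(0))=\cos\frac12\Theta_a(k)$, where
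\begin{equation}\label{eq:Theta}
  \Theta_a(k)=\sqrt{ab(1+ak^2)}\int_0^{2\pi}\frac{d\theta}{(a+\cos^2\theta)\sqrt{1-k^2\cos^2\theta}}-2\pi .
\end{equation}
The length $2kK(k)$ and the functions \eqref{eq:zk} and \eqref{eq:Theta} all increase strictly from $0$ to $\infty$ with $k$.

\begin{lemma}\label{lem:oval}
Suppose that an arc of a curved extremal is a gait, that its length $T$ is a multiple of $P$, and that $T\le t_*$ and $T<\tM$.
Then it traces a translate of some $O_k$ once.
If $a>0$, then also $T<t_*$.
\end{lemma}

\begin{proof}
We have $y(P)=0$ and $P<\tM$.
The solutions $\nu(Y_+-Y_-)$ and $\nu\Im Z$ of \eqref{eq:sch} are $o(t^{-2})$ at $0$, and they vanish at $P$ by \eqref{eq:atP}.
By Lemma~\ref{lem:sturm}(i), they vanish identically.
Then \eqref{eq:wr} gives $C_1=C_2=0$ (recall that $C_2=0$ if $a=0$), and the curve is an oval.

If $a=0$, then $T\le t_*\le P$.
Let $a>0$, and suppose that $T\ge2P$.
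The real solution $\nu Z$ is negative near $0$.
By \eqref{eq:atP} it equals $a$ at $P$, where $\alpha=\pm\pi$, and $-a$ at $2P$.
It thus has two zeros in $(0,2P)$.
By Sturm's separation theorem $f$ vanishes between them, contradicting $T\le t_*$.
So $T=P$, and $P<t_*$ by Lemma~\ref{lem:sturm}(i).
\end{proof}

\subsection{Prescribed Rotational Holonomy}
The sufficient condition of Theorem~\ref{thm:opt} turns out to reach every holonomy.

\begin{theorem}\label{thm:hol}
Let $a>0$ and $q\in\SU(2)\setminus\{1\}$.
\begin{itemize}
\item[(i)] Some arc of a curved extremal, of length $T\le t_*$, is a gait with holonomy $q$.
Every such arc is a shortest gait with this holonomy.
\item[(ii)] If $q_2q_3\ne0$, then the shortest gait with holonomy $q$ is unique, and it has $T<t_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal{U}=\{q\in\SU(2)\mid q_2q_3\ne0\}$.
Let $\mathcal{C}\subset\mathcal{U}$ consist of the holonomies of extremal gaits with $T<t_*$.
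By Theorem~\ref{thm:opt} and (S1), such a gait is the unique minimizer.
We show that $\mathcal{C}=\mathcal{U}$.

The condition $T<t_*$ is open by Lemma~\ref{lem:sturm}(ii).
So $\mathcal{C}$ is open by Theorem~\ref{thm:opt} and (S2).

Next, let $q\ne1$ be a limit of points of $\mathcal{C}$.
By (S3), their gaits subconverge to a shortest gait with holonomy $q$.
Its length satisfies $T\le\tM$ by Theorem~\ref{thm:opt}.
A zero of $f$ in $(0,T)$ would be simple, and would persist for the approximating gaits by Lemma~\ref{lem:sturm}(ii).
Hence $T\le t_*$.

Suppose in addition that $q\in\mathcal{U}$ and $T=t_*$.
Since $q_3\ne0$, we have $T<\tM$, and thus $f(T)=0$.
Evaluating \eqref{eq:ImZ} at $y=0$ gives $\nu(T)q_2=0$.
So $\nu(T)=0$ and $T$ is a multiple of $P$.
But then $T<t_*$ by Lemma~\ref{lem:oval}, a contradiction.
This shows that $\mathcal{C}$ is closed in $\mathcal{U}$.

The set $\mathcal{U}$ has four components, labeled by the signs of $q_2$ and $q_3$.
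We check that small ovals reach each of them.
As $k\to0$, the function $t'\mapsto4k^{-2}q_3(kt'/2)$ along $O_k$ converges to $\pm(t'-\sin t')$ with all derivatives on compact intervals, and it vanishes to third order at $0$.
So for small $k$, $q_3$ has the sign of $\kappa$ on $(0,P]$.
Then $P<\tM$, and hence $P<t_*$.
At $t=P$, the second line of \eqref{eq:mom} reads $\kappa q_2=2aq_3u_2$, so $q_2$ has the sign of $u_2(0)$.
Both signs can be chosen freely.

Thus $\mathcal{C}=\mathcal{U}$, which is (ii).
Since $\mathcal{U}$ is dense, the limit argument above and Theorem~\ref{thm:opt} give (i).
\end{proof}

A rotation of the shell has two lifts $\pm q$.
If $q_2q_3\ne0$, there are therefore exactly two candidates for its shortest gait, and one takes the shorter.

\subsection{Isoperimetric Inequalities}
We finally prescribe only the size of the holonomy.
For $a>0$, define its \textit{angle} $\Theta\in[0,2\pi]$ by $q_0=\cos(\Theta/2)$.
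The shell is then rotated through the angle $\min(\Theta,2\pi-\Theta)$.

\begin{theorem}\label{thm:iso}
Consider any gait of positive length, and write its length as $2kK(k)$ with $0<k<1$.
\begin{itemize}
\item[(i)] If $a=0$, then $|z|\le2\bigl(K(k)-E(k)\bigr)$.
\item[(ii)] If $a>0$, then $\Theta\le\Theta_a(k)$, where $\Theta_a$ is given by \eqref{eq:Theta}.
\end{itemize}
In \textup{(i)}, and in \textup{(ii)} when $\Theta_a(k)<2\pi$, equality holds if and only if the gait traces a translate of $O_k$ once, from any starting point and in either direction.
In particular, if $h\ne w$, the shortest gaits that rotate the shell through a given angle $\Theta\in(0,\pi]$ are exactly the ovals with $\Theta_a(k)=\Theta$.
\end{theorem}

\begin{proof}
Fix a value $|z|>0$ if $a=0$, or a value $\Theta\in(0,2\pi)$ if $a>0$.
The holonomies with this value form a compact set, so there is a shortest gait among all that have this value.
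Let $q$ be the holonomy of any such gait, and $T$ its length.
If $a=0$, the gait has a turning point, and so $T\le t_*$ by Theorem~\ref{thm:pos}.
If $a>0$, we replace it for the moment by a shortest gait with the same $q$ and $T\le t_*$, using Theorem~\ref{thm:hol}(i).

Moving the starting point along the closed curve conjugates the holonomy, and hence preserves $|z|$ or $\Theta$.
The shifted gaits are therefore minimizers too, and are analytic by (S1).
So the curve closes up analytically, and $T$ is a multiple of $P$.

Next we show that $T\ne\tM$.
If $a=0$, then $q_3(T;\tau)=-\Im(ze^{-2iy_2(\tau)})$, which does not vanish identically because $y_2$ is not constant.
If $a>0$, then $q(T;\tau)\ne\pm1$ commutes with $M(\tau)$.
Its vector part is thus a nonzero multiple of $M(\tau)$, and $q_3(T;\tau)\ne0$ whenever $\kappa(\tau)\ne0$.

By Lemma~\ref{lem:oval}, the gait is an oval traced once.
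If $a>0$, the lemma also gives $T<t_*$.
The minimizer to $q$ is then unique, so our replacement changed nothing.

Among the ovals with the prescribed value, the shortest is the one whose modulus $k_0$ solves $2(K(k_0)-E(k_0))=|z|$ or $\Theta_a(k_0)=\Theta$.
Any gait with this value therefore has $k\ge k_0$, with equality only for $O_{k_0}$.
Monotonicity in $k$ gives the inequalities and their equality cases.
The inequality for $\Theta=2\pi$ follows from the continuity of the sub-Riemannian distance.
For the last assertion, the two lifts of the rotation have angles $\Theta$ and $2\pi-\Theta\ge\Theta$, and the least length increases with the angle.
\end{proof}

\begin{remark}
As $k\to0$, the oval approaches a circle of radius $k/2$, and $\Theta_a(k)\sim\pi\sqrt{ab}\,k^2$.
Both inequalities then reduce to the classical isoperimetric inequality.
For gaits of finite size, (ii) gives a sharp bound on the rotation even though no area rule is available.
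\end{remark}

\begin{example}
Take the dimensions $\rho=0.3$, $h=0.75$, $w=0.8$ used in~\cite{Oh}.
Then $a=225/31$ and $\mu\simeq0.0348$.
The equation $\Theta_a(k)=\pi$ gives $k\simeq0.386$.
So a gait that gives the shell a half turn, about any axis, has length at least $2kK(k)/(\sqrt2\mu)\simeq25.7$ in the $\varphi_1$-$\varphi_2$ plane, and only the ovals attain this bound.
\end{example}

\begin{remark}
For the orientation problem with wheel paths that are not closed, Theorem~\ref{thm:opt} determines the cut time in $\C\times\SU(2)$ when $t_*=\tM$.
When $t_*<\tM$, it only places the cut time between these two numbers.
We have not treated the problem in which position and orientation are prescribed together.
\end{remark}

\end{document}
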